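# The Approximation Threshold of Hierarchical Model-Fitting Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical model fitting assigns each data point to a model and pays for every model used, together with all of its ancestors. We determine how well these energies can be minimized. For $n$ points and any fixed number $d$ of layers, the best polynomial-time approximation ratio is $(c_d+o(1))\ln n$ unless P = NP, where $c_1=1$ and $c_{d+1}=1/(1-e^{-1/c_d})$. For the two-layer form of energy that Delong, Veksler, Osokin and Boykov minimize by fusion moves, the threshold is $\frac{e}{e-1}\ln n$. The same thresholds hold for group Steiner tree on trees, hop-limited directed Steiner tree, and non-metric multi-level facility location. Our reduction is deterministic and stays tight as the depth grows, which gives a sharp form of the Halperin–Krauthgamer theorem. We also find the thresholds for truncated and for metric data costs.

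## 1 Introduction

Many clustering and model-fitting objectives add a data cost for each point to a penalty for each model used [4]. With a single layer of models this is the facility location problem, and its approximability is settled. For arbitrary data costs the ratio $\ln n+O(1)$ is achievable [13], and $(1-\varepsilon)\ln n$ is NP-hard [6, 7, 18].

Models often come in layers [9, 21]. Image edges belong to lines, for example, and lines belong to vanishing points. Delong, Veksler, Osokin and Boykov [5] showed that *fusing* two solutions of such a problem is an instance of submodular vertex-cover. They proposed fusion as an alternative to greedy and local optimization, and related move-making methods appear in [3]. Behind this comparison of methods lies a basic question: how close to the optimum can any efficient method get, and what does each extra layer cost?

The closest theory concerns the *group Steiner tree* problem on trees, which is the case of data costs in $\{0,\infty\}$. The rounding of Garg, Konjevod and Ravi [8] gives ratio $O(d\log n)$ at depth $d$. Halperin *et al.* [11] constructed polylogarithmic integrality gaps. Halperin and Krauthgamer [12] ruled out ratio $\log^{2-\varepsilon}n$ unless NP has zero-error randomized quasi-polynomial algorithms. Krishnaswamy and Sviridenko [15] used a layered construction to separate metric multi-level facility location from its one-level version. Recent preprints [22, 23] study the order of growth of the ratio for group and directed Steiner tree. To our knowledge, the leading constant was not known for any depth $d\ge2$.

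This paper determines that constant for every depth. Define

$$p_1=1,\qquad p_{h+1}=1-e^{-p_h},\qquad c_h=1/p_h. \tag{1}$$

| depth $d$ | 1 | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|---|
| $c_d$ | 1 | 1.582 | 2.134 | 2.673 | 3.204 | $d/2+O(\log d)$ |

We give a deterministic algorithm with ratio $c_d\ln n+2$, and we prove that $(c_d-\varepsilon)\ln n$ is NP-hard for every fixed $d$. For depths growing up to $(\log n)^{1-\varepsilon}$, the algorithm is still optimal to first order unless NP has deterministic quasi-polynomial algorithms.

The upper bound is a sharpened analysis of the rounding in [8]. The main contribution is the lower bound. As in [12], we place a label cover instance at every level of a tree. We then track a single quantity, the fraction of points covered per unit cost, and show that each level can force it down from $p$ to $1-e^{-p}$. A hitting set of nearly optimal size turns this into a covering gap without losing a constant factor.

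Section 2 defines the energies, proves both bounds, and treats truncated and metric costs. Section 3 gives consequences for network design and model fitting.

## 2 Hierarchical Energies and Their Threshold

Let $\mathcal I$ be a set of $n\ge2$ points and let $\mathcal V$ be the nodes of a rooted forest. The *depth* $d$ is the largest number of nodes on a root-to-leaf path. Node $v$ has an opening cost $C_v\ge0$, and assigning point $i$ to it has a data cost $D_i(v)\in[0,\infty]$. Every point has some finite data cost. We write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. The energy of a labeling $\boldsymbol l\in\mathcal V^{\mathcal I}$ is

$$E(\boldsymbol l)=\sum_{i\in\mathcal I}D_i(l_i)+\sum_{v\in\mathcal V}C_v\cdot[\exists i:\ l_i\preceq v]. \tag{2}$$

For example, energy (15) of [5] has this form with $d=2$. Its roots are vanishing points, their children are lines, and the outlier label $\oslash$ is an isolated root of cost zero.

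We need a few estimates for the constants (1). The identity $1/(1-e^{-p})=\frac12+\frac12\coth\frac p2$ and the bounds $\frac1x\le\coth x\le\frac1x+\frac x3$ give $\frac12\le c_{h+1}-c_h\le\frac12+\frac{p_h}{12}$. Therefore

$$(h+1)/2\le c_h\le h,\qquad c_h=h/2+O(\log (h+1)). \tag{3}$$

### 2.1 Review of Label Cover and Small Sample Spaces

A *label cover* instance $G$ consists of a bipartite multigraph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The value $\mathrm{val}(G)$ is the largest fraction of edges that can be satisfied together.

**Fact** (Dinur and Steurer [6]). *For every constant $r$ there is a deterministic polynomial-time reduction from 3-CNF formulas of length $M$ to label cover such that $\mathrm{val}(G)=1$ for satisfiable formulas and $\mathrm{val}(G)\le(\log M)^{-r}$ for the others.*

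We may assume that all left vertices have equal degree. If there are $q$ edges, replace each left vertex $u$ by $\deg(u)$ copies, and give each copy $q$ edges by cycling through the edges of $u$. This preserves value 1. Each copy repeats an edge at most $2q/\deg(u)$ times, so the value at most doubles. Increasing $r$ absorbs this factor.

We use the usual pairwise independent sequences. Given a finite set $X$ and a prime $P\ge|X|$, fix a map $\psi:\mathbb Z_P\to X$ whose fibers differ in size by at most one, and put

$$\omega_i=\psi(ai+b),\qquad i=1,\dots,P. \tag{4}$$

For uniform $(a,b)\in\mathbb Z_P^2$ the $\omega_i$ are pairwise independent. If $P\ge|X|/\delta$, each takes any given value with probability at most $(1+\delta)/|X|$.

A *box* in $A^m$ is a product of $m$ subsets of $A$, and its *volume* is its density in $A^m$. The next lemma is the generator of Impagliazzo, Nisan and Wigderson [14].

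**Lemma 1.** *Let $m$ be a power of two and $0<\delta\le\frac12$. There is a multiset $\Omega$ in $A^m$, of size $|A|\cdot(m/\delta)^{O(\log m)}$ and constructible in time polynomial in that bound, such that the fraction of $\Omega$ in any box is within $\delta$ of the box's volume.*

*Proof.* On any number of vertices there is an explicit regular multigraph of degree $(m/\delta)^{O(1)}$ whose nontrivial normalized eigenvalues are at most $\delta/m$ in absolute value. One can take a power of a constant-degree expander [1]. Start with $\Omega_0=A$. Place such a graph on $\Omega_j$, and form $\Omega_{j+1}$ by concatenating the ends of each directed edge. By the expander mixing lemma the errors satisfy $\mathrm{err}_{j+1}\le2\,\mathrm{err}_j+\delta/m$. Hence $\Omega_{\log_2m}$ has error at most $\delta$. $\square$

### 2.2 Minimizing $E(\boldsymbol l)$ by Tree Rounding

The natural relaxation of (2) has variables $x_{iv},y_v\in[0,1]$ and constraints

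$$\sum_vx_{iv}=1,\qquad \sum_{u\preceq v}x_{iu}\le y_v,\qquad y_v\le y_{\mathrm{parent}(v)}. \tag{5}$$

We fix $x_{iv}=0$ when $D_i(v)=\infty$. Write $D(\boldsymbol x)=\sum_{i,v}D_i(v)x_{iv}$ and $C(\boldsymbol y)=\sum_vC_vy_v$. Every labeling gives a feasible pair with $D(\boldsymbol x)+C(\boldsymbol y)=E(\boldsymbol l)$. Let

$$O_i=\min_u\Big(D_i(u)+\sum_{v\succeq u}C_v\Big)$$

be the cost of serving point $i$ by itself. Averaging over $u$ with weights $x_{iu}$ and using (5) shows that $\sum_iO_i\le D(\boldsymbol x)+n\,C(\boldsymbol y)$.

**Theorem 1.** *Let $s>0$ and $\eta\in[e^{-s/c_d},1]$ be rational. In time polynomial in $s$ and the input size, one can deterministically find a labeling such that, for every feasible $(\boldsymbol x,\boldsymbol y)$,*

$$E(\boldsymbol l)\le s\,C(\boldsymbol y)+(1-\eta)D(\boldsymbol x)+\eta\sum_iO_i. \tag{6}$$

*In particular, $\eta=1/n$ and $s\in[c_d\ln n,\ c_d\ln n+1]$ give*

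$$E(\boldsymbol l)\le D(\boldsymbol x)+(c_d\ln n+2)\,C(\boldsymbol y). \tag{7}$$

*Proof.* Choose $(\boldsymbol x,\boldsymbol y)$ to minimize the right side of (6), and ignore nodes with $y_v=0$. Make $\lceil s\rceil$ copies of the forest and toss an independent coin at every node of every copy. The probability of heads is $sy_v/\lceil s\rceil$ at a root and $y_v/y_{\mathrm{parent}(v)}$ elsewhere. A node is *open* if it and all its ancestors show heads. The expected cost of all open nodes is $s\,C(\boldsymbol y)$.

Fix a point $i$ and a set $S\subseteq\mathcal V$, and put $f_v=\sum_{u\in S,\,u\preceq v}x_{iu}\le y_v$. Within one copy, let $q_v$ be the probability that some $u\in S$ with $u\preceq v$ is open, given that $v$ is open. We claim that

$$q_v\ge p_h\,f_v/y_v\quad\text{if the subtree of $v$ has depth at most $h$.}$$

This is immediate if $v\in S$ or if $v$ is a leaf. Otherwise, induction over the children $u$ of $v$ gives

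$$q_v=1-\prod_u\Big(1-\frac{y_u}{y_v}q_u\Big)\ \ge\ 1-e^{-p_{h-1}f_v/y_v}\ \ge\ (1-e^{-p_{h-1}})\frac{f_v}{y_v}.$$

The last step uses concavity and $f_v/y_v\le1$, and the claim follows.

Put $X=\sum_{u\in S}x_{iu}$. Multiplying over all roots of all copies, the probability that no node of $S$ is open is at most

$$e^{-sp_dX}\le\eta^X\le(1-\eta)(1-X)+\eta.$$

Charge point $i$ the smaller of $O_i$ and its least data cost at an open node. Apply the last bound to $S=\{u:D_i(u)\le\tau\}$ and integrate over $\tau\in[0,O_i]$. The expected charge is at most $(1-\eta)\sum_uD_i(u)x_{iu}+\eta O_i$.

Let $\Phi$ be the cost of the open nodes plus all charges. Every outcome gives a labeling of energy at most $\Phi$, and $\mathbb E\,\Phi$ is at most the right side of (6). After any coins are fixed, the recursion for $q_v$ still computes the conditional expectation of $\Phi$ exactly. We can therefore fix the coins one by one without increasing it. $\square$

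The proof amounts to the following procedure.

---

ROUND-HIERARCHY$(E,s,\eta)$

1. Minimize $s\,C(\boldsymbol y)+(1-\eta)D(\boldsymbol x)$ subject to (5).
2. Place coins on $\lceil s\rceil$ copies of the forest.
3. Fix each coin in turn to the outcome with the smaller conditional expectation of $\Phi$.
4. Give each point its best open node, or serve it by itself if $O_i$ is smaller.

---

### 2.3 Transforming Label Cover to $E(\boldsymbol l)$

We now show that the coefficient in (7) cannot be improved.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $b\ge1$. Given a 3-CNF formula of sufficiently large length $M$ and a depth $d\le(\log M)^b$, one can deterministically construct in time $M^{O(d)}$ an energy (2) of depth $d$, with $n$ points, at most $n$ nodes and $\ln n=\Theta(d\log M)$, such that*

- *$\min E\le1$ if the formula is satisfiable, and*
- *$\min E>(1-\varepsilon)\,c_d\ln n$ otherwise.*

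*Apart from the outlier label, all nodes in a layer have the same opening cost.*

It is convenient to work with *covering systems*. These are forests with node costs in which each leaf covers a given set of points. A *selection* is a set of nodes closed under taking parents, and it covers whatever its leaves of the forest cover. A system is *complete* if some selection of cost at most 1 covers every point. It is *$\rho$-sparse* if every selection of cost $t$ covers at most a fraction $\rho t$ of the points.

The proof has three steps. Lemma 2 uses label cover to make many copies of a tree act almost independently. Lemma 3 applies this repeatedly to build a tree that is either complete or about $p_d$-sparse. Lemma 4 keeps the number of points small in one final application.

**The composition.** Let $G$ be a left-regular label cover instance with left side $\mathcal U$. Let $\mathcal T$ be a covering system with a single root and point set $J$. Given $0<\delta\le\frac1{10}$ and $L\ge1$, let $m$ be the least power of two with $m\ge12L/\delta^2$. Put $k=m^2$ and $A=[k]\times J$.

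A random *question* $q=(e_1,\dots,e_k,\varphi)$ is drawn as follows.

1. Take the right endpoint $w$ of a uniformly random edge.
2. Use (4) to draw pairwise independent edges $e_1,\dots,e_k$ incident to $w$. Let $u_i$ be the left endpoint of $e_i$.
3. Independently, use (4) to draw a map $\varphi:\Sigma\to[m]$ with pairwise independent values.

Throughout, use one prime $P\ge\max(|G|,|\Sigma|,k)/\delta$ that is within a constant factor of this bound. Then $q$ is uniform on a multiset $Q$ of size polynomial in $|G|$, $|\Sigma|$ and $m$.

For a multiset $\Omega$ in $A^m$, define a system $\mathcal F(\mathcal T,\Omega)$ with point set $Q\times\Omega$. It has one copy of $\mathcal T$ for each $(u,\sigma)\in\mathcal U\times\Sigma$, with costs divided by $|\mathcal U|$. Suppose a leaf covers $J'\subseteq J$ in $\mathcal T$. Its copy in $(u,\sigma)$ covers $(q,z)$ if, for some $i$,

$$u_i=u\quad\text{and}\quad z_{\varphi(\pi_{e_i}(\sigma))}\in\{i\}\times J'. \tag{8}$$

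This follows the partition systems and list decoding of Feige [7] and Moshkovitz [18], except that each part now carries its own copy of $J$. For a given selection and question $q$, rule (8) leaves uncovered a box $R_q\subseteq A^m$.

**Lemma 2.** *(a) If $\mathrm{val}(G)=1$ and $\mathcal T$ is complete, then $\mathcal F(\mathcal T,\Omega)$ is complete.*

*(b) Suppose that $\mathrm{val}(G)\le d^{-4}m^{-11}$, that $\mathcal T$ is $\rho$-sparse with $\rho\ge1/d$, and that its root costs at least $1/(6d)$. For every selection of cost $t\le L/\rho$ there is a random variable $Y=Y(q)\ge0$ with*

$$\mathbb E\,Y\le(1+3\delta)\rho t\qquad\text{and}\qquad \Pr\big[\mathrm{vol}(R_q)\ge e^{-Y}\big]\ge1-4\delta.$$

*Proof.* (a) Take a labeling of $G$ that satisfies every edge. For each $u$ with label $\sigma$, select a cover of $J$ of unscaled cost at most 1 in copy $(u,\sigma)$. The total cost is at most 1. In any question, all $k$ edges project the chosen labels to the same label $\tau$. If $z_{\varphi(\tau)}=(i,j)$, then the copy chosen for $u_i$ covers $(q,z)$.

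(b) Let $t_u$ be the unscaled cost selected in all copies $(u,\cdot)$, so that $t$ is the average of the $t_u$. Let $J_{u\sigma}\subseteq J$ be the set covered in copy $(u,\sigma)$. The *list* of $u$ consists of the labels $\sigma$ for which the root of copy $(u,\sigma)$ is selected. It has at most $6d\,t_u$ members. For each $\tau\in\Sigma$ define

$$F_\tau=\bigcup_{(i,\sigma):\ \pi_{e_i}(\sigma)=\tau}\{i\}\times J_{u_i\sigma},\qquad \lambda_\tau=|F_\tau|/|A|.$$

The $j$th side of $R_q$ is the complement of $\bigcup_{\varphi(\tau)=j}F_\tau$. By sparsity,

$$\sum_\tau\lambda_\tau\le W:=\frac\rho k\sum_it_{u_i},\qquad \mathbb E\,W\le(1+\delta)\rho t.$$

We exclude four events, each of probability at most $\delta$.

*The total $W$ exceeds $\delta m/4$.* By Markov's inequality this has probability at most $4(1+\delta)L/(\delta m)\le\delta$.

*Some $u_i$ is heavy,* meaning $t_{u_i}>dm^3$. Since $t\le dL$, this has probability at most $k(1+\delta)L/m^3\le\delta$.

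*Two indices $i\ne i'$ collide,* meaning that neither $u_i$ nor $u_{i'}$ is heavy and that their lists, projected along $e_i$ and $e_{i'}$, intersect. Discard the lists of heavy vertices. The others have size at most $\ell=6d^2m^3$. Label each left vertex by a random member of its list. Label each right vertex by projecting, along a random incident edge, a fresh random member of that neighbor's list. Use arbitrary labels where lists are empty.

If two independent uniform edges at $w$ collide with probability $\xi$, this labeling satisfies an expected fraction at least $\xi/\ell^2$ of the edges. Thus $\xi\le\ell^2\mathrm{val}(G)$. Some pair of indices therefore collides with probability at most $\binom k2(1+\delta)^2\ell^2\mathrm{val}(G)\le22/m\le\delta$.

*None of these occurs, but some load $\Lambda_j=\sum_{\varphi(\tau)=j}\lambda_\tau$ exceeds $\delta$.* The first three events depend only on $e_1,\dots,e_k$, so fix edges that avoid them. Each $F_\tau$ then lies in a single part $\{i\}\times J$, which gives $\lambda_\tau\le1/k$. Over the choice of $\varphi$, each load has mean at most $(1+\delta)W/m\le\delta/2$. By pairwise independence, the variances of the loads sum to at most $\sum_\tau\lambda_\tau^2\le W/k\le\delta/(4m)$. Chebyshev's inequality bounds the probability of this event by $1/(\delta m)\le\delta$.

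Outside the four events,

$$\mathrm{vol}(R_q)\ge\prod_j(1-\Lambda_j)\ge e^{-W/(1-\delta)}.$$

Take $Y=W/(1-\delta)$, and note that $(1+\delta)/(1-\delta)\le1+3\delta$. $\square$

**Adding a layer.** Fix a formula and a depth $d\le(\log M)^b$. Take $G$ from Section 2.1 with soundness $(\log M)^{-92b}$. Every use of Lemma 2 below has $m\le(\log M)^{8b}$ for large $M$. Its condition on $\mathrm{val}(G)$ therefore holds whenever the formula is unsatisfiable.

**Lemma 3.** *For fixed $\gamma\in(0,1]$, one can construct in time $M^{O(d)}$ a covering system of depth $d$ with a single root, of cost at least $1/(6d)$. The system is complete if the formula is satisfiable, and $(1+\gamma)p_d$-sparse otherwise.*

*Proof.* Set $\delta=\gamma/(100d^3)$ and $L=4d$, so that $m=O(d^7)$. Put $\theta_h=(1+40d^2\delta)^{h-1}$, which is at most $1+\gamma$ for $h\le d$. We construct trees $\mathcal T_h$ of depth $h$, with root cost at least $1/(6d)$, that are complete in the satisfiable case and $\theta_hp_h$-sparse otherwise. Let $\mathcal T_1$ be one node of cost 1 covering one point.

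Given $\mathcal T_h$ with $h<d$, let $\beta=p_h/(e^{p_h}-1)$ and $a=1-\beta$. Then $\beta\ge\frac12$. Also $a\ge p_h/3\ge1/(3d)$, by (3) and $e^p-1\ge p+p^2/2$. The tangent at $t=1$ to the concave function $1-e^{-p_ht}$ gives

$$1-e^{-p_ht}\le p_{h+1}(a+\beta t)\qquad\text{for all }t\ge0. \tag{9}$$

This inequality tells us how to divide the cost between a new root and the layers below it. Choose a rational $a'\in[a/(1+\delta),a]$ and take $\Omega$ from Lemma 1. Form $\mathcal T_{h+1}$ by multiplying the costs of $\mathcal F(\mathcal T_h,\Omega)$ by $1-a'$ and attaching its roots to a new root of cost $a'\ge1/(6d)$. Completeness follows from Lemma 2(a).

Suppose the formula is unsatisfiable. A nonempty selection has cost $t'=a'+(1-a')t$, where $t$ is its cost in $\mathcal F(\mathcal T_h,\Omega)$. If $t>2d$, then $p_{h+1}t'\ge1$ and there is nothing to prove. Otherwise Lemma 2(b) applies. By Lemma 1, Jensen's inequality and (9), the covered fraction is at most

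$$\begin{aligned}5\delta+\mathbb E[1-e^{-Y}]&\le5\delta+1-e^{-(1+3\delta)\theta_hp_ht}\\&\le5\delta+(1+3\delta)\,\theta_h\,(1-e^{-p_ht})\\&\le5\delta+(1+3\delta)(1+\delta)\,\theta_h\,p_{h+1}t'.\end{aligned}$$

Since $p_{h+1}t'\ge1/(6d^2)$, this is at most $(1+5\delta+30d^2\delta)\,\theta_hp_{h+1}t'\le\theta_{h+1}p_{h+1}t'$, as required.

Each step multiplies the number of nodes by $M^{O(1)}$. It multiplies the number of points by $|Q|\,k\,(m/\delta)^{O(\log m)}=M^{O(1)}$. This gives the time bound. $\square$

**Choosing the final points.** Any constant factor lost in $\ln n$ would also be lost in the threshold. We therefore need about $e^T$ points that meet all boxes of volume $e^{-T}$. General hitting sets for boxes [17] have size polynomial in the inverse volume, and the anti-universal sets of [19] treat one forbidden value per coordinate. The following construction has the exponent we need.

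**Lemma 4.** *Fix $\delta\in(0,1)$ and $\kappa\ge1$. Given $|A|\ge2$, $T\ge1$ and $m\le\kappa T$, one can construct a set $\Omega\subseteq A^m$ that meets every box of volume at least $e^{-T}$. Its size is at most $|A|^{O(1)}e^{(1+2\delta)T}$, and the construction takes time polynomial in this bound. The implied constant depends only on $\delta$ and $\kappa$.*

*Proof.* Choose an integer constant $m_0\ge\kappa(6+\ln(2/\delta))/\delta$. Split the coordinates into $g=\lceil m/m_0\rceil$ blocks of length $m_0$, padding the last with free coordinates. Put $X=A^{m_0}$. A box of volume at least $e^{-T}$ becomes a product of sets $R_1,\dots,R_g\subseteq X$ whose densities satisfy $\prod_jv_j\ge e^{-T}$.

Use (4) with a prime $P\in[|X|,2|X|]$ and a uniformly random seed $(a,b)$ subject to $a\ne0$. The sequence then visits all of $X$. Let $i_j$ be the first index with $\omega_{i_j}\in R_j$.

The events $\omega_i\in R_j$ have a common probability of at least $v_j/2$. Their pairwise covariances are nonpositive, since two indices give a uniform pair of distinct residues. Chebyshev's inequality gives $\Pr[i_j>r]\le2/(rv_j)$ for integers $r\ge1$, and hence $\Pr[i_j>y]\le4/(yv_j)$ for all real $y>0$. Integrating this tail,

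$$\mathbb E\ln i_j\le\ln(4/v_j)+1\le\ln(1/v_j)+3.$$

Some seed therefore has $\prod_ji_j\le Z:=e^{T+3g}$.

Let $\Omega$ contain $(\omega_{i_1},\dots,\omega_{i_g})$, with the padding removed, for every seed and every index tuple of product at most $Z$. This set meets the box and does not depend on it. There are at most $4|A|^{2m_0}$ seeds. The number of index tuples is at most

$$Z^{1+\delta}\Big(\sum_{i\ge1}i^{-1-\delta}\Big)^g\le e^{(1+\delta)T}e^{(6+\ln(2/\delta))g}=O\big(e^{(1+2\delta)T}\big),$$

and they can be listed by depth-first search. $\square$

*Proof of Theorem 2.* Fix $\delta\le\frac1{10}$ with $(1+\delta)(1+18\delta)\le1/(1-\varepsilon)$. Let $\mathcal T$ be the tree of Lemma 3 with $\gamma=\delta$, and put $\rho=(1+\delta)p_d$. Apply the composition with this $\delta$ and with $L=Kd\lceil\log M\rceil$, where $K$ is a constant chosen below.

Here $m\le24L/\delta^2$, so we can take $\Omega$ from Lemma 4 with $T=(1+12\delta)L$. The system $\mathcal F(\mathcal T,\Omega)$ has depth $d$, has $M^{O(d)}$ nodes, and has at most $M^{O(d)}e^{(1+17\delta)L}$ points. For large $M$ these implied constants do not depend on $K$. Choose $K$ so that there are fewer than $e^L-1$ nodes and at most $e^{(1+18\delta)L}$ points. Duplicate points if necessary to obtain

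$$L\le\ln n\le(1+18\delta)L.$$

Add an outlier label. Let $D_i(v)=0$ when $v$ is a leaf covering $i$, and let all other data costs be $dn$. Every step of the construction scales all copies equally, so opening costs are constant on each layer.

If the formula is satisfiable, Lemma 2(a) gives $\min E\le1$. Suppose it is not, and consider a selection of cost at most $L/\rho$. The event in Lemma 2(b) has probability at least $1-4\delta$, so it contains a question $q$ with

$$Y(q)\le\frac{1+3\delta}{1-4\delta}L\le T.$$

For this question $\Omega$ meets $R_q$, and some point is uncovered. Every labeling therefore either pays a data cost $dn>c_d\ln n$, or has opening cost greater than $L/\rho\ge(1-\varepsilon)c_d\ln n$. $\square$

**Corollary 1.** *For every fixed $d$ and $\varepsilon>0$, energies of depth $d$ can be approximated within $c_d\ln n+2$ in polynomial time, and approximation within $(c_d-\varepsilon)\ln n$ is NP-hard.*

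### 2.4 Two Special Cases

Robust objectives limit what a single point can cost. Call an energy *$R$-truncated* if it has an outlier label with $D_i(\oslash)\le R\cdot D_i(v)$ for all $i$ and $v$. Its threshold is a constant, found by the balancing argument of Guha and Khuller [10].

**Proposition 1.** *Fix $d$ and a rational $R>1$, and let $\alpha$ be the unique solution of*

$$\alpha=1+(R-1)e^{-\alpha/c_d}.$$

*For every fixed $\varepsilon>0$, $R$-truncated energies of depth $d$ have a polynomial-time $(\alpha+\varepsilon)$-approximation, and $(\alpha-\varepsilon)$-approximation is NP-hard.*

*Proof.* We have $\sum_iO_i\le R\cdot D(\boldsymbol x)$, so (6) gives ratio $\max\{s,\,1+(R-1)\eta\}$. Choose $s$ near $\alpha$ and $\eta$ just above $e^{-s/c_d}$.

For hardness, put $w=(\alpha-1)/c_d$ and $t_0=\alpha(1+w)/w$, and fix a small $\delta>0$. Compose the tree of Lemma 3 for $\gamma=\delta$, using $L=2t_0$ and $\Omega=A^m$. The result has polynomial size because $m$ is constant. Multiply its opening costs by $wn$. Let the data cost be 1 at a covering leaf and $R$ elsewhere, including at the outlier label.

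In the satisfiable case $\min E\le(1+w)n$. In the other case, consider a labeling whose selection has unscaled cost $t$. If $t>t_0$, its energy exceeds $\alpha(1+w)n$. If $t\le t_0$, Lemma 2(b) and Jensen's inequality leave at least a fraction $e^{-t/c_d}-O(\delta)$ of the points uncovered. Hence

$$E/n\ge wt+1+(R-1)e^{-t/c_d}-O(\delta)\ge\alpha(1+w)-O(\delta),$$

because the convex function of $t$ is minimized at $t=\alpha$. Take $\delta$ small and replace $w$ by a sufficiently close rational. $\square$

Call an energy *metric* if only nodes at depth $d$ may be used as labels, and the data costs are distances in a metric space containing these nodes and the points. The triangle inequality turns out to save exactly one layer.

**Proposition 2.** *For fixed $d\ge2$, metric energies can be approximated within $c_{d-1}\ln n+O(1)$ in polynomial time, and approximation within $(c_{d-1}-\varepsilon)\ln n$ is NP-hard.*

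*Proof.* For hardness, take the system of Theorem 2 at depth $d-1$ and place its points at mutual distance $dn$. Under each leaf, attach one zero-cost child located at each point that the leaf covers.

For the algorithm we use the standard filtering step [20]. Theorem 1 handles bounded $n$, so assume $\delta=3/\ln n\le\frac12$. Minimize $D(\boldsymbol x)+C(\boldsymbol y)$ subject to (5). Let $r_i=\sum_vD_i(v)x_{iv}$, and let $B_i$ be the set of labels within distance $r_i/\delta$ of $i$. By Markov's inequality, $B_i$ has $x_i$-mass at least $1-\delta$.

Scan the points by increasing $r_i$, and call $i$ a *center* if $B_i$ is disjoint from the balls of all earlier centers. Opening one label in each center's ball serves every point $i$ within distance $3r_i/\delta$. The total data cost is then at most $D(\boldsymbol x)\ln n$.

To choose these labels, delete the bottom layer and keep only the centers as points. Let the data cost of center $i$ at node $v$ be the least opening cost of a child of $v$ in $B_i$, or $\infty$ if there is none. Restrict $x_i$ to $B_i$, normalize it, and move it to the parents. Replace $y_v$ by $\min\{1,y_v/(1-\delta)\}$. The resulting solution is feasible.

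The balls are disjoint, so its data cost is at most $1/(1-\delta)$ times the bottom layer's share of $C(\boldsymbol y)$. Applying (7) at depth $d-1$ opens the required labels and their ancestors for at most $(c_{d-1}\ln n+2)\,C(\boldsymbol y)/(1-\delta)$. $\square$

## 3 Applications

The lower bounds concern worst-case tables of data costs. They do not exclude better guarantees for costs from a particular geometry, such as point-to-line distances in the plane. They do apply directly to several standard network design problems.

### 3.1 Steiner Trees and Multi-Level Facility Location

**Corollary 2.** *For fixed $d$, both bounds of Corollary 1 hold for each of the following problems.*

1. *Group Steiner tree with $n$ groups, on a rooted tree with at most $d$ edges on any root-to-leaf path.*
2. *Directed Steiner tree with $n$ terminals, each to be reached within $d+1$ arcs.*
3. *Uncapacitated $d$-level facility location with $n$ clients and arbitrary nonnegative arc lengths. Each client pays for a route through one open facility on each level.*

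*Proof.* Problem 1 becomes (2) when we delete the root, move each edge cost to its lower endpoint, and use data costs in $\{0,\infty\}$.

For the other two we unfold paths into a forest, as in [16]. In problem 2, a node is a path of at most $d$ arcs from the source, and its opening cost is that of its last arc. The empty path is an isolated root of cost zero. A terminal's data cost is zero if the path ends there, and otherwise is the cost of one further arc to it. In problem 3, a node is a sequence of facilities starting at the top level, and its opening cost is that of its last facility. Data costs are the lengths of complete routes.

Both forests have polynomial size. Both problems have an optimal solution that is a forest: use a breadth-first arborescence in problem 2, and consistent shortest continuations in problem 3. Unfolding therefore preserves the optimum, and every labeling maps back at no greater cost.

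Conversely, the covering systems of Theorem 2 are instances of all three problems. Each point is joined at zero cost to the leaves that cover it, and connections outside the forest are absent or prohibitively long. $\square$

Since $c_d\to\infty$, group Steiner tree on trees is NP-hard to approximate within $K\ln n$ for *every* constant $K$.

For growing depth, take $d=\lfloor(\log M)^b\rfloor$ in Theorem 2, so that $d=\Theta((\ln n)^{b/(b+1)})$. Theorem 1 achieves $(\frac12+o(1))\,d\ln n$. A polynomial-time ratio of $(\frac12-\varepsilon)\,d\ln n$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,M})$. This recovers the $\log^{2-\varepsilon}n$ bound of [12] by a deterministic reduction and supplies the leading constant at each such depth.

Growing depth calls for a stronger assumption than P ≠ NP, and the next observation explains why. Trade-offs of this kind are studied in [2].

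**Proposition 3.** *For fixed $h$, an energy with $N$ nodes and arbitrary depth can be approximated within $c_h\ln n+2$ in time $2^{O(N^{1/h}\log N)}$ times a polynomial.*

*Proof.* Give each node the least tier $j\in[h]$ such that its subtree has at most $N^{j/h}$ nodes. A *piece* is a connected component of one tier. The bottom nodes of a tier-$j$ piece have disjoint subtrees of size at least $N^{(j-1)/h}$, so there are at most $N^{1/h}$ of them. The piece thus has at most $N^{N^{1/h}}$ subtrees containing its top node.

Build a new forest whose nodes are sequences $(S_1,\dots,S_r)$ of such subtrees, ordered by prefix. Here $S_1$ contains an original root, and each later subtree lies in a piece attached to its predecessor. The opening cost of a sequence is the total cost of $S_r$, and its data costs are the minima over $S_r$.

The new forest has depth at most $h$. Splitting a solution into pieces, or taking unions in the other direction, does not increase energy. Now apply Theorem 1. $\square$

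A polynomial-time reduction proving hardness $\omega(\log n)$ on trees would therefore put NP in time $2^{M^\varepsilon}$ for every $\varepsilon>0$.

### 3.2 Application: Hierarchical Model Fitting

Consider again the line and vanishing-point energy of [5]. ROUND-HIERARCHY finds a labeling that satisfies, for every competing labeling $\boldsymbol l^*$,

$$E(\boldsymbol l)\le\text{data cost}(\boldsymbol l^*)+\Big(\frac e{e-1}\ln n+2\Big)\cdot\text{model cost}(\boldsymbol l^*).$$

A fusion scheme inherits this guarantee if it includes $\boldsymbol l$ among its candidates and keeps the best labeling it has seen.

With general data costs, no polynomial-time method of generating and fusing candidates can improve the leading constant unless P = NP. This remains true with one common penalty for lines and one for vanishing points. In the worst case, adding the layer of vanishing points multiplies the achievable ratio by $e/(e-1)$.

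## References

[1] Alon, N. (2021) Explicit expanders of every degree and size. *Combinatorica* **41**.

[2] Cygan, M., Kortsarz, G., & Laekhanukit, B. (2018) On subexponential running times for approximating directed Steiner tree and related problems. *arXiv preprint*.

[3] Delong, A., Gorelick, L., Veksler, O., & Boykov, Y. (2012) Minimizing energies with hierarchical costs. *International Journal of Computer Vision* **100**(1).

[4] Delong, A., Osokin, A., Isack, H.N., & Boykov, Y. (2012) Fast approximate energy minimization with label costs. *International Journal of Computer Vision* **96**(1).

[5] Delong, A., Veksler, O., Osokin, A., & Boykov, Y. (2012) Minimizing sparse high-order energies by submodular vertex-cover. *Neural Information Processing Systems*.

[6] Dinur, I. & Steurer, D. (2014) Analytical approach to parallel repetition. *ACM Symposium on Theory of Computing*.

[7] Feige, U. (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4).

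[8] Garg, N., Konjevod, G., & Ravi, R. (2000) A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms* **37**(1).

[9] Givoni, I.E., Chung, C., & Frey, B.J. (2011) Hierarchical affinity propagation. *Uncertainty in Artificial Intelligence*.

[10] Guha, S. & Khuller, S. (1999) Greedy strikes back: improved facility location algorithms. *Journal of Algorithms* **31**(1).

[11] Halperin, E., Kortsarz, G., Krauthgamer, R., Srinivasan, A., & Wang, N. (2007) Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing* **36**(5).

[12] Halperin, E. & Krauthgamer, R. (2003) Polylogarithmic inapproximability. *ACM Symposium on Theory of Computing*.

[13] Hochbaum, D.S. (1982) Heuristics for the fixed cost median problem. *Mathematical Programming* **22**.

[14] Impagliazzo, R., Nisan, N., & Wigderson, A. (1994) Pseudorandomness for network algorithms. *ACM Symposium on Theory of Computing*.

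[15] Krishnaswamy, R. & Sviridenko, M. (2012) Inapproximability of the multi-level uncapacitated facility location problem. *ACM-SIAM Symposium on Discrete Algorithms*.

[16] Laekhanukit, B. (2016) Approximating directed Steiner problems via tree embedding. *International Colloquium on Automata, Languages and Programming*.

[17] Linial, N., Luby, M., Saks, M., & Zuckerman, D. (1997) Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica* **17**(2).

[18] Moshkovitz, D. (2015) The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* **11**.

[19] Naor, M., Schulman, L.J., & Srinivasan, A. (1995) Splitters and near-optimal derandomization. *IEEE Symposium on Foundations of Computer Science*.

[20] Shmoys, D.B., Tardos, É., & Aardal, K. (1997) Approximation algorithms for facility location problems. *ACM Symposium on Theory of Computing*.

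[21] Tretyak, E., Barinova, O., Kohli, P., & Lempitsky, V. (2011) Geometric image parsing in man-made environments. *International Journal of Computer Vision* **97**(3).

[22] Tight approximation bounds for group Steiner tree and directed Steiner tree. (2026) *arXiv:2612.22610*.

[23] Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree. (2026) *arXiv:2612.31515*.
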